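# Which losses allow efficient cautious multilabel predictions? A dichotomy for credal sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

When uncertainty about $m$ labels is modelled by a convex set of probabilities, a cautious classifier should report what all undominated predictions agree on and abstain elsewhere. Cheap rules of this kind are known for the Hamming and ranking losses. We determine all the label-symmetric, monotone losses for which this report can be computed from subexponentially many lower expectations. For label sets, either the loss is a Hamming loss with costs depending on the true number of labels, and $2m$ lower expectations suffice, or $2^{\Omega(m)}$ are needed. In the second case, any cheaper outer approximation abstains needlessly on $\Omega(m)$ labels for some credal set. For rankings, either the loss is positional, and $m(m-1)$ lower expectations suffice, or $2^{\Omega(m)}$ are needed. The lower bounds are unconditional. For the F-measure, we also prove NP-hardness on explicitly listed distributions.

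*Keywords:* multilabel, credal sets, maximality, partial predictions, query complexity

## 1. Introduction

A multilabel classifier selects or ranks the labels relevant to an instance. When data are scarce or incomplete, its uncertainty can be represented by a convex set of distributions, called a credal set. Walley's maximality criterion [14] then retains every prediction that no single competitor beats under all these distributions. The retained set may be exponentially large, so the user receives a summary: an incomplete label vector or a partial order.

Destercke [7] showed that, for the Hamming and ranking losses, bounds on the label marginals give a summary containing all maximal predictions. He left the weighted ranking loss open, and expected that losses such as the F-measure admit no comparable shortcut. Later work computed the whole maximal set for the Hamming loss from $3^m-1$ lower expectations [3], reduced the number of comparisons for the ranking loss [4], and treated particular credal models [1]. Abstention under a single distribution has also been studied for several losses [11].

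For a single distribution, more is known about which losses are easy. Calauzènes and Usunier [2] characterize the ranking losses that are minimized by sorting expected utilities, and there are lower bounds on the dimension of calibrated surrogates [12, 15, 16]. These results do not decide the credal question. The F-measure, for instance, can be optimized from $O(m^2)$ expectations [6], and yet falls on the hard side below. To our knowledge, no lower bound on the cost of these credal summaries was known for any loss.

We show that Destercke's two cases are, up to reweighting, the only easy ones. Consider any loss that treats the labels symmetrically and is monotone in the sense of Section 2.1.

- If predictions are label sets, the most informative summary costs at most $2m$ lower expectations for Hamming-type losses, and at least $2^{\lfloor (m-2)/11\rfloor}$ for **every other loss** (Theorem 1). The lower bound persists if up to $\lfloor (m-2)/11\rfloor-1$ needless abstentions are allowed.
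- If predictions are rankings, it costs at most $m(m-1)$ for positional losses, and at least $2^{(m-7)/4}$ for **every other loss** (Theorem 2). The easy case includes the weighted ranking loss.

The upper bounds use the exchange arguments of [7]. The main contribution is the converse, which applies however small or localized the departure from these two forms may be.

Section 2 fixes the setting. Section 3 develops common tools (Section 3.1), then treats label sets (Section 3.2) and rankings (Section 3.3). Section 4 applies the results to usual losses.

## 2. Preliminaries

This section describes the losses, the decision rule and the measure of cost.

### 2.1. Predictions and losses

The labels are $[m]=\{1,\dots,m\}$ and the outcomes are $\mathscr Y=\{0,1\}^m$. We identify a binary vector with the set of its nonzero coordinates. The prediction space $\mathscr A$ is either $\mathscr Y$ or the set of rankings $r$, where $r(i)$ is the position of label $i$.

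A loss $\ell:\mathscr A\times\mathscr Y\to\mathbb R$ is *symmetric* if it is unchanged when the same permutation of labels is applied to both arguments. For label sets, this means that it depends only on the four entries of the confusion matrix. We call it *monotone* under the following conditions.

- For label sets: correcting one wrong label never increases the loss, and correcting the last wrong label strictly decreases it.
- For rankings: $\ell(\cdot,y)$ is minimized exactly by the rankings that put all labels of $y$ first.

All losses below are symmetric and monotone.

### 2.2. Credal sets and maximal predictions

A credal set $\mathscr P$ is a nonempty closed convex set of distributions on $\mathscr Y$. The lower expectation of $g:\mathscr Y\to\mathbb R$ is $\underline{\mathbb E}(g)=\min_{P\in\mathscr P}\mathbb E_P(g)$. A prediction $b$ *dominates* $a$ if
$$\underline{\mathbb E}\big(\ell(a,\cdot)-\ell(b,\cdot)\big)>0 .$$
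Undominated predictions are *maximal* [13, 14].

Dominance is a strict partial order, so every dominated prediction is dominated by a maximal one. A prediction that is *optimal* for some $P\in\mathscr P$, meaning that it minimizes the expected loss under $P$, is maximal. If $\mathscr P$ is the convex hull of finitely many distributions, dominance can be checked on these distributions alone.

### 2.3. Partial predictions and their cost

For label sets, a *statement* is "$i$ is relevant" or "$i$ is irrelevant". For rankings, it is "$i$ precedes $j$". A statement is *valid* for $\mathscr P$ if all maximal predictions satisfy it. The valid statements form the most informative incomplete vector, or partial order, that outer-approximates the maximal set.

As in [3, 7], we count lower expectations. A *procedure* knows $\ell$ and has unlimited computing power. It accesses $\mathscr P$ through adaptive calls. Each call submits an arbitrary function $g$ and returns $\underline{\mathbb E}(g)$, together with some distribution attaining it.

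A procedure is *sound* if it only ever outputs valid statements, and *exact* if it always outputs precisely the valid statements.

**Definition 1.** A loss is *$(N,k)$-hard* if every sound procedure that always makes fewer than $N$ calls omits at least $k$ valid statements on some credal set.

For $k\ge1$, exact procedures then need at least $N$ calls.

## 3. Separating easy losses from hard ones

### 3.1. Tools for lower bounds

Our lower bounds come from credal sets that few calls can distinguish. Part (a) of the next lemma adapts the hiding sets of Kaibel and Weltge [9].

**Lemma 1.** *Let $N\ge2$. The loss is $(N,k)$-hard in each of the following situations.*

*(a) There are a credal set $\mathscr P$ and distributions $P_1,\dots,P_N$ such that every segment $[P_t,P_{t'}]$, $t\ne t'$, meets $\mathscr P$. For each $t$, at least $k$ statements valid for $\mathscr P$ are each violated by some optimal prediction for $P_t$.*

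*(b) A credal set $\mathscr P$ is the convex hull of a finite family containing $P_1,\dots,P_N$, and deleting any one $P_t$ from the family makes at least $k$ new statements valid.*

*Proof.* In (a), let $\mathscr P_t$ be the convex hull of $\mathscr P\cup\{P_t\}$. For any $g$, at most one $P_t$ gives $g$ an expectation below its minimum on $\mathscr P$. Otherwise a whole segment would do so, including a point of $\mathscr P$. In (b), let $\mathscr P_t$ be the hull after deleting $P_t$, and answer calls on $\mathscr P$ with minimizers taken from the family.

In both cases, an answer for $\mathscr P$ is also a correct answer for all but at most one $\mathscr P_t$. A run on $\mathscr P$ with fewer than $N$ calls is therefore also a run on some $\mathscr P_t$. A sound output must be valid for both sets, so it omits $k$ statements valid for one of them. □

Taking $t$ uniformly at random shows in the same way that a randomized procedure which is exact with probability at least $2/3$ needs $N/3$ calls.

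To construct these credal sets, we perturb a distribution under which many predictions tie. Such distributions also underlie the bounds of [12, 15, 16].

Let $V$ be the space of functions on $\mathscr A$ spanned by the constants and the functions $\ell(\cdot,y)$. We call its elements *scores*. It is invariant under permutations of labels. Write $V_B$ for its restriction to $B\subseteq\mathscr A$. A *tie set* is the set of all optimal predictions for some distribution with full support.

**Lemma 2.** *Let $B$ be a tie set and $H\subseteq V_B$ a finite set. There are distributions $P_h$, $h\in H$, with full support, such that:*

1. *under $P_h$, every element of $B$ is strictly better than every prediction outside $B$;*
2. *for $b,b'\in B$, $b'$ is strictly better than $b$ under $P_h$ if and only if $h(b')>h(b)$;*
3. *if $h$, $h'$ and $(h+h')/2$ belong to $H$, then $P_{(h+h')/2}\in[P_h,P_{h'}]$.*

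*Proof.* Let $P$ define $B$. Choose $\mu_h\in\mathbb R^{\mathscr Y}$, linearly in $h\in V_B$, so that $h(b)+\sum_y\mu_h(y)\ell(b,y)$ is constant on $B$. Let $P_h$ be $P+\varepsilon\mu_h$ divided by its total mass. For a small common $\varepsilon>0$, full support and property 1 are inherited from $P$. Properties 2 and 3 follow from the choice of $\mu_h$. □

We will use three consequences repeatedly.

- The maximizers of a score on a tie set form a tie set.
- In particular, the elements of $B$ on a nonempty face of the polytope $\operatorname{conv}\{\ell(b,\cdot):b\in B\}$ form a tie set.
- For the convex hull of the $P_h$, the maximal predictions are the $b\in B$ such that no $b'\in B$ has $h(b')>h(b)$ for all $h\in H$.

The next lemma turns a single missing vertex of a cube into a lower bound. In it, a tie set is identified with a set of binary vectors, each coordinate recording which of two opposite statements holds.

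**Lemma 3.** *Let $B\subseteq\{0,1\}^n$ be a tie set, and let $w>0$ be a function on $B$ such that $w\varphi\in V_B$ for every affine $\varphi$. Let $z\in\{0,1\}^n\setminus B$, and let $I$ be a set of coordinates with $z\triangle\{i\}\in B$ for all $i\in I$.*

*Suppose that whenever $b\in B$ differs from $z$ both inside and outside $I$, there is $b^*\in B$ with $w(b^*)=w(b)$, obtained from $b$ by removing exactly one disagreement with $z$ inside $I$ and at most one outside $I$.*

*If $N\ge2$ elements of $B$ agree with $z$ on $I$, the loss is $(N,|I|)$-hard.*

*Proof.* Write $\hat b=b\triangle z$, which is nonempty for $b\in B$. Let $B_0=\{t\in B:\hat t\cap I=\emptyset\}$. For $t\in B_0$, define the score
$$h_t(b)=w(b)\Big(|\hat t\setminus\hat b|+\tfrac12|\hat b\setminus(\hat t\cup I)|-|\hat t|\,|\hat b\cap I|\Big).$$
There are three kinds of elements $b\in B$.

- If $b\in B_0$, then $h_t(b)\ge0$, with equality exactly when $t=b$.
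- If $\hat b\subseteq I$, then $h_t(b)=w(b)|\hat t|(1-|\hat b|)\le0$, with equality when $b=z\triangle\{i\}$.
- Otherwise, passing to $b^*$ increases the bracket by at least $|\hat t|-\frac12>0$, for every $t$. So $b$ is dominated.

Consider the hull of all the $P_{h_t}$. A maximal prediction dominating $z\triangle\{i\}$ would be of the first or second kind and would have all its scores positive. This is impossible, so $z\triangle\{i\}$ is maximal for every $i\in I$.

Once $P_{h_t}$ is deleted, $t$ dominates every element of the second kind. All maximal predictions then agree with $z$ on $I$, which gives $|I|$ new valid statements. Lemma 1(b) applies. □

### 3.2. Predicting label sets

Here $\mathscr A=\mathscr Y$. We say that a loss is of *Hamming type* if
$$\ell(a,y)=c(|y|)+\alpha(|y|)\,|a\setminus y|+\beta(|y|)\,|y\setminus a| . \tag{1}$$
By symmetry, this holds exactly when every $\ell(\cdot,y)$ is an affine function of $a$.

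For disjoint $T,M\subseteq[m]$, let $Q(T,M)=\{T\cup S:S\subseteq M\}$. The *level* of $T\cup S$ in this subcube is $|S|$. An object is *invariant* if permutations of $M$ leave it unchanged. Two more lemmas are needed before the theorem.

**Lemma 4.** *(a) There is a positive function $w$ such that $b\mapsto w(|b|)(b_i-b_j)$ is a score for all labels $i,j$.*

*(b) For every subcube $Q(T,M)$, there is a segment of invariant distributions with full support whose optimal predictions all lie in the subcube. The unique optimum is $T$ at its start and $T\cup M$ at its end.*

*Proof.* (a) Let $\tau$ exchange $i$ and $j$, and put $h(b)=\sum_y(y_j-y_i)\ell(b,y)$. Then $h(\tau b)=-h(b)$, so $h(b)=0$ when $b_i=b_j$. When $b_i=1$ and $b_j=0$,
$$h(b)=\sum_{y:\,y_i=1,\,y_j=0}\big(\ell(\tau b,y)-\ell(b,y)\big).$$
By monotonicity, all terms are nonnegative and the term $y=b$ is positive. By symmetry, the sum depends only on $|b|$. This defines $w$ on $1,\dots,m-1$, and we set $w(0)=w(m)=1$.

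(b) For $b$ outside the subcube, let $b'=T\cup(b\cap M)$. For every $y$ in the subcube, $\ell(b',y)\le\ell(b,y)$, strictly when $y=b'$. Thus $b'$ beats $b$ under any distribution whose support is exactly the subcube.

Take two invariant distributions with this support, close to the point masses at $T$ and at $T\cup M$. Mix each with a small amount of the uniform distribution on $\mathscr Y$. The strict inequalities persist at both ends, and so $b'$ beats $b$ along the whole segment. □

Below we use $\binom pq\ge\binom{2s}s\ge2^s$ whenever $q\ge s$ and $p-q\ge s$.

**Lemma 5.** *Let $s\ge1$. If $\{a,b\}$ is a tie set with $|b\setminus a|\ge s$ and $m-|a\cup b|\ge s$, the loss is $(2^s,s)$-hard.*

*Proof.* Permuting the labels outside $a$ gives at least $2^s$ distributions $P_t$ with distinct optimal sets $\{a,b_t\}$. At the midpoint of any two, $a$ is the unique optimum. It is therefore the only maximal prediction for the hull of these midpoints. Each $b_t$ differs from $a$ on at least $s$ labels, so Lemma 1(a) applies. □

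We also need Gottlieb's theorem [8], in the following form.

> **(G)** Let $p\le q\le v-p$. If a real function on the $p$-subsets of a $v$-element set sums to zero over the $p$-subsets of every $q$-subset, then it is identically zero.

**Theorem 1.** *Let $\ell$ be a symmetric monotone loss on label sets, with $m\ge13$, and let $s=\lfloor(m-2)/11\rfloor$.*

1. *If $\ell$ is of Hamming type, an exact procedure makes $2m$ calls. With $g_i(y)=\beta(|y|)y_i-\alpha(|y|)(1-y_i)$, "$i$ is relevant" is valid if and only if $\underline{\mathbb E}(g_i)>0$, and "$i$ is irrelevant" is valid if and only if $\underline{\mathbb E}(-g_i)>0$.*
2. *Otherwise, $\ell$ is $(2^s,s)$-hard.*

*Proof.* Under (1), $\ell(a,\cdot)-\ell(a\cup\{i\},\cdot)=g_i$ whenever $i\notin a$. If $\underline{\mathbb E}(g_i)>0$, every such $a$ is dominated. Otherwise some $P\in\mathscr P$ has $\mathbb E_P(g_i)\le0$, and some optimal prediction for $P$ omits $i$. The other statement is treated likewise. This proves part 1.

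For part 2, assume that $\ell$ is not $(2^s,s)$-hard. We show that all scores are affine. Steps 1–4 establish this on a band of cardinalities, and Step 5 extends the band.

**Step 1: a minimal tie set.** Fix $Q=Q(T,M)$ with $|T|=2$ and $|M|=7s$. At least $4s$ labels lie outside $T\cup M$. Apply Lemma 4(a) with $j$ among them and $i\in T\cup M$. It follows that $w(|b|)\varphi(b)$ belongs to $V_Q$ for every affine $\varphi$.

In particular, a nonempty intersection of a tie set inside $Q$ with a subcube is a tie set. To see this, take $\varphi$ to be minus the Hamming distance to that subcube.

Call an invariant tie set inside $Q$ *central* if it contains a level at most $2s$ and a level at least $2s$. Central sets exist. On the segment of Lemma 4(b), the parameters having an optimum of level at most $2s$ form a nonempty closed set, and so do those having an optimum of level at least $2s$. These two sets cover the segment, so they meet.

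Let $B$ be an inclusion-minimal central set, and let $L$ be its set of levels. We claim:

> (∗) For every invariant score $h$, the ratio $h(b)/w(|b|)$ is an affine function of the level on $B$.

View this ratio as a function on $L$, and let $\varphi$ be a supporting line at $2s$ of its least concave majorant. The line lies above the function, and touches it at a level at most $2s$ and at a level at least $2s$. So the maximizers of the score $h-w\varphi$ on $B$, which are its zeros, form a central set. By minimality this set is $B$, which proves (∗).

**Step 2: $L$ contains every level from $2s$ to $4s$.**

*Consecutive elements of $L$ differ by less than $s$.* The elements of $B$ give distinct vertices of $\operatorname{conv}\{\ell(b,\cdot):b\in B\}$, since $b$ uniquely minimizes $\ell(\cdot,b)$. The graph of a polytope is connected. A gap of at least $s$ in $L$ would therefore be crossed by an edge. Its endpoints would form a tie set $\{a,b\}$ with $|b\setminus a|\ge s$, contrary to Lemma 5.

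*The largest element $k$ of $L$ exceeds $6s$.* Otherwise $2s\le k\le6s$. Level $k$ alone is a tie set, since it maximizes $w(|b|)(|b\cap M|-k)$ on $B$. Choose $z\in Q$ of level $k+1$, and $I\subseteq z\cap M$ of size $s$.

If $b$ has level $k$ and differs from $z$ both inside and outside $I$, then it omits some $i\in I$ and contains some $l\notin z$. Replacing $l$ by $i$ gives the element $b^*$ required by Lemma 3. There are $\binom{6s}{k-s}\ge2^s$ elements of level $k$ containing $I$, so that lemma gives a contradiction.

*No level of the band is skipped.* By the last two facts and centrality, $L$ contains some $k\in(5s,6s]$ and some element of $(s,2s]$. It remains to exclude that $j\in L$ and $j+1\notin L$ for some $s<j<4s$.

In that case, choose $z\in Q$ of level $j+1$, and $I\subseteq z\cap M$ of size $s$. The tie set $\{b\in B:b\supseteq z\setminus I\}$ omits $z$ and contains $z\setminus\{i\}$ for every $i\in I$. The same replacement as above supplies $b^*$. At least $\binom{7s-j-1}{k-j-1}\ge2^s$ of its elements contain $I$, so Lemma 3 again gives a contradiction.

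**Step 3: $w$ is constant on these levels.** Apply (∗) to $h=1$. On the levels $2s,\dots,4s$, the function $1/w$ is affine, so $w$ is constant or strictly monotone. Suppose it is strictly monotone.

Choose a subcube $Q'=Q(T',M')\subseteq B$ spanning these levels, so that $|M'|=2s$. It is a tie set. Split $M'$ into two sets $I,J$ of size $s$. For $t\subseteq J$, define on $Q'$ the score
$$h_t(b)=-w(|b|)\,|(b\cap J)\triangle t| .$$
Its maximizers take every possible value on $I$.

For $t\ne t'$, the average $(h_t+h_{t'})/2$ equals $-w(|b|)$ times a positive quantity that depends only on $b\cap J$. If $w$ decreases, adding a label of $I$ strictly improves all these averages. If $w$ increases, removing one does.

Apply Lemma 2 to the $h_t$ and their pairwise averages. For the hull of the distributions attached to the averages, every label of $I$ has a valid statement. Each of these statements is violated by a maximizer of each $h_t$. By Lemma 1(a), the loss is $(2^s,s)$-hard, a contradiction.

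**Step 4: second differences vanish on a band.** For distinct $j,l\in b$, put
$$\Delta_{jl}h(b)=h(b)-h(b\setminus\{j\})-h(b\setminus\{l\})+h(b\setminus\{j,l\}).$$
Say that the loss is *flat on $[p,q]$* if this vanishes for every score whenever $p+2\le|b|\le q$.

Let $h$ be any score. Its average over the permutations of $M$ is an invariant score. By (∗) and Step 3, the mean $\bar h(k)$ of $h$ on level $k$ is affine in $k\in[2s,4s]$. For $2s+2\le k\le4s$, the identity $\bar h(k)-2\bar h(k-1)+\bar h(k-2)=0$ reads
$$\sum_{R\subseteq M,\ |R|=k}\ \ \sum_{\{j,l\}\subseteq R}\Delta_{jl}h(T\cup R)=0. \tag{2}$$
Since $V$ is invariant under all permutations of labels, (2) holds for all disjoint $T,M$ of sizes $2$ and $7s$.

Fix $T$ and vary $M$. As $k\le7s\le m-2-k$, (G) shows that every inner sum in (2) is zero. Now fix $b$ of size $k+2$. The function $\{j,l\}\mapsto\Delta_{jl}h(b)$ sums to zero over the pairs of every $k$-subset of $b$. By (G) again, it is zero. Hence the loss is flat on $[2s+2,4s+2]$.

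**Step 5: extending the band.** We claim that flatness on $[p,q]$, with $q-p\ge2s$ and $1\le p\le m-3s$, implies flatness on $[p-1,q]$.

Otherwise there are a score $h_0$, a set $a$ of size $p-1$ and labels $j,l\notin a$ with $\Delta_{jl}h_0(a\cup\{j,l\})\ne0$. Choose a new set $M$ of size $2s+1$, disjoint from $a$ and containing $j,l$, and let $Q=Q(a,M)$. At least $s$ labels lie outside $a\cup M$.

Every score is affine on $Q\setminus\{a\}$. Indeed, by flatness, its increment in a direction $i\in M$ is the same at all $a\cup S$ with $\emptyset\ne S\subseteq M\setminus\{i\}$, and $Q\setminus\{a\}$ is connected.

Take $i\in M$ and $i'\notin a\cup M$. On $Q$, the score $w(|b|)(b_i-b_{i'})$ is zero when $b_i=0$ and positive otherwise. It is affine on $Q\setminus\{a\}$. Since $|M|\ge3$, its increments in the other directions can be computed at points of $Q\setminus\{a\}$ where $b_i=0$, and so they vanish. This score is thus a positive multiple of $b_i$ on all of $Q$.

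Hence $V_Q$ contains all affine functions. Subtracting from $h_0$ the affine function that agrees with it on $Q\setminus\{a\}$ shows that $V_Q$ also contains the indicator of $\{a\}$.

Now follow the segment of Lemma 4(b) for $Q$, with parameter $\lambda\in[0,1]$. For $S\ne\emptyset$, the expected loss of $a\cup S$ has the form $c_\lambda+\gamma_\lambda|S|$, where $\gamma_\lambda$ is continuous and $\gamma_1<0$. The parameters at which $a$ is the unique optimum form an interval $[0,\lambda_0)$.

If $\gamma_{\lambda_0}<0$, the optimal set at $\lambda_0$ is $\{a,a\cup M\}$, contrary to Lemma 5. So $\gamma_\lambda=0$ for some $\lambda\ge\lambda_0$. At this parameter the optimal set is $Q$ or $Q\setminus\{a\}$. As the indicator of $\{a\}$ belongs to $V_Q$, the set $Q\setminus\{a\}$ is a tie set in both cases.

Apply Lemma 3 to it, with constant weight, $z=a$, and any $I\subseteq M$ of size $s$. The element $b^*$ is obtained by removing one label of $I$, and $2^{s+1}-1$ elements avoid $I$. The loss is then $(2^s,s)$-hard. This contradiction proves the claim.

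Repeating the claim gives flatness on $[0,4s+2]$. The loss $(a,y)\mapsto\ell([m]\setminus a,[m]\setminus y)$ is also symmetric, monotone and not $(2^s,s)$-hard, and it is flat on $[m-4s-2,m]$. Repeating the claim for this loss gives flatness on $[0,m]$. All second differences of $\ell(\cdot,y)$ therefore vanish, and $\ell$ is of Hamming type. □

Theorem 1 covers outer approximations as well as exact inference. For a loss that is not of Hamming type, any sound method with fewer than $2^s$ calls abstains, on some credal set, on about one label in eleven that the maximal predictions agree on.

### 3.3. Predicting rankings

We say that a loss on rankings is *positional* if
$$\ell(r,y)=c(|y|)+u(|y|)\sum_{i=1}^m d(r(i))\,y_i , \tag{3}$$
with $u>0$ and $d$ strictly increasing. The ranking loss corresponds to $u=1$, $d(p)=p$ and $c(k)=-k(k+1)/2$.

Tie sets are easy to construct here. By symmetry, all rankings tie under the uniform distribution. For $U\subseteq[m]$, the score
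$$\psi_U(r)=\ell(r,U)-\min_{r'}\ell(r',U)$$
is nonnegative, and vanishes exactly when $r$ puts $U$ first.

Given an ordered partition of the labels into blocks, sum the $\psi_U$ over the unions $U$ of initial blocks. The minimizers are the rankings respecting the partition, which therefore form a tie set. Suppose $\{i,j\}$ is a block and $U$ is the union of the earlier blocks. On this tie set, $\psi_{U\cup\{i\}}$ is, by symmetry, a positive multiple of the indicator that $j$ precedes $i$. So the bit recording the order within a two-label block is a score.

The next lemma gives the one further obstruction that we need.

**Lemma 6.** *Let $B=\{a_0,a_1,a_2\}\times\{0,1\}^n$, $n\ge1$, be a tie set such that $V_B$ contains every function $f(a)+\varphi(x)$ with $\varphi$ affine. Suppose some statement fails on $B$ exactly when $a=a_0$. Then the loss is $(2^n,1)$-hard.*

*Proof.* For $t\in\{0,1\}^n$, let $h_t(a,x)=|x\triangle t|+f_t(a)$, where
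$$f_t(a_0)=-|t|,\qquad f_t(a_1)=2-|t|,\qquad f_t(a_2)=0 .$$
Add the score $h_*(a,x)=(n+1)\mathbf 1_{(a=a_2)}-|x|$.

All these scores vanish at $(a_0,0)$. This prediction is maximal, because $h_*(a,x)\le0$ for $a\ne a_2$, and $h_x(a_2,x)=0$. Any other $(a_0,x)$ is dominated by $(a_1,x\setminus\{j\})$ for $j\in x$.

Once $h_t$ is deleted, $(a_2,t)$ dominates $(a_0,0)$ and the statement becomes valid. Lemmas 2 and 1(b) conclude. □

**Theorem 2.** *Let $\ell$ be a symmetric monotone loss on rankings, with $m\ge8$.*

1. *If $\ell$ is positional, an exact procedure makes $m(m-1)$ calls: "$i$ precedes $j$" is valid if and only if*
$$\underline{\mathbb E}\big(u(|y|)(y_i-y_j)\big)>0. \tag{4}$$
2. *Otherwise, $\ell$ is $(2^{(m-7)/4},1)$-hard.*

*Proof.* Under (3), if $j$ precedes $i$ in $r$, exchanging them reduces the loss by $(d(r(i))-d(r(j)))\,u(|y|)(y_i-y_j)$. So (4) implies that $r$ is dominated. If (4) fails, choose $P\in\mathscr P$ with $\mathbb E_P(uy_i)\le\mathbb E_P(uy_j)$. Sorting the labels by decreasing $\mathbb E_P(uy_k)$, with ties resolved in favour of $j$, gives an optimal ranking in which $j$ precedes $i$. This proves part 1.

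For part 2, assume that the loss is not $(2^{(m-7)/4},1)$-hard. Let $\sigma_p$ exchange the labels in positions $p$ and $p+1$.

**Step 1: disjoint exchanges do not interact.** We claim that, for $|p-q|\ge2$ and all $r,y$,
$$\ell(r,y)-\ell(\sigma_pr,y)-\ell(\sigma_qr,y)+\ell(\sigma_p\sigma_qr,y)=0. \tag{5}$$
Suppose (5) fails. Cut $r$ into consecutive blocks, with positions $\{p,p+1\}$ and $\{q,q+1\}$ among them, so that at most three blocks are singletons and all others are pairs. This gives a tie set $B\cong\{0,1\}^n$ with $n\ge(m-3)/2$.

The space $V_B$ contains all affine functions and a non-affine one. It is invariant under flipping any bit, since a flip is a transposition of two labels. It is therefore spanned by the characters $\chi_S(x)=(-1)^{|x\cap S|}$ that it contains. One of them has $k=|S|\ge2$. We obtain two bounds.

- Suppose $k\ge3$. Fix the bits outside $S$ to zero and maximize $-\chi_S$. The vectors of odd weight in $\{0,1\}^S$ then form a tie set. Lemma 3 applies with constant weight, $z=0$ and $I=\{i\}\subseteq S$, where $b^*$ clears bit $i$ and one other nonzero bit. The loss is $(2^{k-2},1)$-hard.
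- Suppose $k<n$. Fix all but two bits of $S$ to zero. Together with the affine functions, $\chi_S$ now generates every function of these two bits. So we may exclude their value $11$ and still have a tie set. Lemma 6 applies with $\{a_0,a_1,a_2\}=\{10,00,01\}$ and the $n-k$ bits outside $S$. The loss is $(2^{n-k},1)$-hard.

Since $\max(k-2,n-k)\ge(n-2)/2\ge(m-7)/4>0$, one of these bounds gives a contradiction. This proves (5).

**Step 2: three consecutive labels span at most a plane.** Take a ranking with labels $i,j,k$ in positions $p,p+1,p+2$. Make them one block, and cut the other positions into $n\ge(m-5)/2$ consecutive pairs and at most two singletons.

Elements of the resulting tie set are pairs $(a,x)$, where $a$ orders $i,j,k$ and $x\in\{0,1\}^n$. By (5), every score has the form $f(a)+\varphi(x)$ with $\varphi$ linear. As the bits are scores, $f(a)$ is itself a score on this set.

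Let $K$ be the convex hull of the six loss vectors with $x=0$. They are distinct vertices, since each single ranking is a tie set. Suppose $\dim K\ge3$. A three-dimensional face of $K$ has $v\le6$ vertices and $e\ge3v/2$ edges. If it had no triangular facet, it would have at most $e/2$ facets, and Euler's formula would give $2\le v-e/2\le v/4$, which is false.

So $K$ has a triangular face. The product of its three vertices with $\{0,1\}^n$ is a tie set, and by affine independence every function of these three vertices is a score. Some pair of labels is ordered one way by exactly one of the three. Lemma 6 then gives a contradiction. Hence $\dim K\le2$.

**Step 3: the loss is positional.** Write $\ell_{ijk}$, and so on, for these six loss vectors. Let $W$ be the span of their differences, so that $\dim W\le2$, and let $U$ be the set of labels preceding the block.

Exchanging $y_i$ and $y_j$ acts on $W$ as an involution. It fixes $\ell_{ijk}+\ell_{jik}-\ell_{kij}-\ell_{kji}$, which is positive at $y=U\cup\{k\}$. Its $(-1)$-eigenspace therefore has dimension at most one. This eigenspace contains $\ell_{jik}-\ell_{ijk}$ and $\ell_{kji}-\ell_{kij}$, which are positive at $U\cup\{i\}$ and $U\cup\{i,k\}$ respectively. Consequently,
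$$\ell_{kji}-\ell_{kij}=\rho_p\,(\ell_{jik}-\ell_{ijk})\qquad\text{for some }\rho_p\ne0. \tag{6}$$

By symmetry, $\ell(r,y)$ is a function $F$ of the binary word obtained by reading $y$ in the order $r$. For a word $x$ of length $m-2$, let $D_p(x)$ be the value of $F$ with $01$ inserted into $x$ at positions $p,p+1$, minus its value with $10$ inserted there.

Equation (6) says that $D_{p+1}=\rho_pD_p$. Equation (5) says that $D_1(x)$ is unchanged by adjacent exchanges in $x$. So $D_p(x)=\delta_p\,u(|x|+1)$ for some function $u$ and constants $\delta_p$, with $\delta_1=1$.

Set $d(1)=0$ and $d(p+1)=d(p)+\delta_p$, and set $u(0)=u(m)=1$. Then $\ell(r,y)-u(|y|)\sum_id(r(i))y_i$ is unchanged by every $\sigma_p$, so it depends only on $|y|$. This is (3), apart from the signs.

For the signs, monotonicity with $|y|=1$ gives $u(1)>0$ and $d(m)>d(1)$. For $1\le k<m$, exchanging the first and last letters of the sorted word with $k$ ones gives $u(k)>0$. Exchanging its letters $k$ and $k+1$ then gives $d(k+1)>d(k)$. □

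The proof of part 1 works unchanged if $u(|y|)$ and $c(|y|)$ are replaced by arbitrary functions of $y$. It therefore settles the weighted ranking loss left open in [7], for any weights. The weighted marginals are those of the precise case [5]. One only has to take the lower expectation of their difference, without splitting it into two bounds.

## 4. Consequences for usual losses

Classifying a loss now amounts to checking (1) or (3). Table 1 lists some cases.

| Predictions | Polynomially many calls | Exponentially many calls |
|---|---|---|
| Label sets | Hamming loss, Hamming loss with unequal error costs, balanced error | $F_\beta$, Jaccard, subset 0/1, any strictly increasing non-affine function of the Hamming distance |
| Rankings | ranking loss, weighted ranking loss, discounted cumulative gain (normalized or not) | average precision, coverage |

Table 1: Cost of the exact partial prediction, for losses computed instance by instance.

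The set losses on the right are not affine in the prediction. For average precision and coverage, the effect of an adjacent exchange depends on where the other relevant labels stand, which (3) forbids. The boundary is abrupt: adding any positive multiple of the F-measure loss to the Hamming loss, however small, moves it to the hard side.

The exponents in Theorems 1 and 2 hold uniformly over all losses. Particular losses can be much harder.

**Example 1.** The $F_\beta$, Jaccard and subset 0/1 losses are nonnegative and vanish only for a correct prediction, with the convention $\ell(\emptyset,\emptyset)=0$. They satisfy $\ell(\emptyset,t)=\ell(t,\emptyset)=1$ for $t\ne\emptyset$. Let $P_t$ give mass $1/2$ to each of $\emptyset$ and $t$. Its optimal predictions are $\emptyset$ and $t$, while $\emptyset$ is the only optimum at the midpoint of two different $P_t$. By Lemma 1(a), these losses are $(2^m-1,1)$-hard.

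The credal sets used so far have exponentially many generators. For the F-measure $F_1(b,y)=2|b\cap y|/(|b|+|y|)$, the difficulty remains for small explicit models in which the outcome is never empty.

**Proposition 1.** *For the loss $1-F_1$, deciding whether a given statement is valid is NP-hard, even when $\mathscr P$ is given as the convex hull of distributions, each listed through its support and rational masses.*

*Proof.* We reduce from Exact Cover [10]. Given nonempty subsets $S_1,\dots,S_\nu$ of a finite universe, introduce $x=(x_0,\dots,x_\nu)\in\{0,1\}^{\nu+1}$. For each element $e$ of the universe, consider the two linear forms
$$A(x)=\pm\Big(\sum_{j:\,e\in S_j}x_j-x_0\Big).$$
An exact cover exists if and only if some $x\ne0$ makes all these forms nonnegative.

Use $n=\nu+2$ *free* labels, namely one per coordinate of $x$ and a target label $i$. Give each free label two dummy labels, and add a core of $2n$ labels. Every outcome consists of the core and exactly one label from each of the $n$ triples, so it has size $3n$.

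For $\theta\in\mathbb Q^n$, give free label $j$ the marginal $p_j=2/5+\varepsilon\theta_j$, and give each of its dummies the marginal $(1-p_j)/2$. Using one uniform variable to choose in all triples realizes these marginals with at most $2n+1$ outcomes. The expected F-measure of $b$ is
$$\frac45+\frac{2}{|b|+3n}\Big(\sum_{j\in b}\big(p_j-\tfrac25\big)-\frac{6n}5\Big),$$
where $p_j$ now denotes the marginal of any label.

Choose $\varepsilon>0$ with $\varepsilon\|\theta\|_1<1/20$ for all the vectors $\theta$ used below. A prediction that omits a core label or includes a dummy then has expectation below $4/5$, and is dominated by the core alone. The remaining predictions are pairs $(x,b_i)$. With $C=5n$, they are ordered by the score
$$\frac{\theta\cdot(x,b_i)}{C+|x|+b_i}.$$

Take one distribution with $\theta\cdot(x,b_i)=|x|$. For each form $A$, take another with $\theta\cdot(x,b_i)=A(x)-|x|/C-(1+1/C)b_i$. Up to additive constants, the scores are
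$$\frac{|x|}{C+|x|+b_i}\qquad\text{and}\qquad\frac{C+1+|x|+A(x)}{C+|x|+b_i}.$$
For $x\ne0$ all numerators are positive, so $(x,0)$ dominates $(x,1)$. Thus "$i$ is irrelevant" is valid exactly when $(0,1)$ is dominated by some $(x,0)$.

The scores of $(0,1)$ are $0$ and $1$. So $(x,0)$ dominates it exactly when $x\ne0$ and $A(x)>-1$ for every form $A$. By integrality, such an $x$ exists if and only if there is an exact cover. The construction has polynomial size. □

## 5. Conclusions

Among symmetric monotone losses, the partial prediction implied by maximality can be obtained from subexponentially many lower expectations only for Hamming-type and positional losses. For these, one lower expectation decides each statement. This gives a precise form to the expectation of [7] about other losses, proves it for all symmetric monotone losses, and settles the weighted ranking loss positively.

The lower bounds are worst-case bounds over credal sets, so structured credal models may still allow efficient inference for other losses. We have not optimized the constants in the exponents, and the general bounds exceed the polynomial ones only for large $m$. Losses that distinguish between labels, or that ignore part of a ranking, fall outside our assumptions. It also remains open whether cheap outer approximations for non-positional losses must miss many pairwise comparisons, as their counterparts for label sets must miss many labels.
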